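\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Bern}{Bernoulli}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\better}{\succeq}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{A Counting Proof of the Optimality of Truncation\\ Among Binary Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cung, Girish and Telatar recently proved that, for distributed testing between two correlations of opposite signs, $k$ coordinates of the inputs are at least as informative as any $k$ parities. We prove this theorem in full by a single counting step. Once the remaining randomness is fixed, a test on the sketches accepts some number $m$ of noise patterns on $k$ coordinates. Accepting the $m$ lightest patterns instead increases neither error probability. The argument uses no divergences, no construction of a kernel and no induction. We also give a short proof of their theorem on unate Boolean functions, and show that the sign condition is necessary for long sketches.
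\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A binary linear sketch summarizes a vector $x\in\bbF_2^n$ by $k$ parities, written $Ax$ for a $k\times n$ matrix $A$ over $\bbF_2$~\cite{KMSY18}. Such summaries suit distributed problems, because the sketches of two vectors determine the sketch of their sum. K\"orner and Marton~\cite{KM79} exploited this to compute the sum of two correlated sources, and Haim and Kochman~\cite{HK16} adapted their scheme to testing between positive correlations.

For correlations of opposite signs, parities offer no gain over \emph{truncation}, which keeps $k$ coordinates and discards the rest. Girish, Cung and Telatar~\cite{GCT26} conjectured this, and proved it when the two correlations sum to zero or one of them vanishes. The general case is the main theorem of Cung, Girish and Telatar~\cite{CGT26}, whose proofs are the only earlier ones we know. The related problem with one-bit messages and nonlinear encoders is studied in~\cite{CWY26}.

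Our aim is to answer the following question as directly as possible:
\begin{quote}
\emph{Given a test that uses linear sketches, which test on the truncated inputs does as well?}
\end{quote}
The answer depends only on how many of one party's messages the given test accepts for each message of the other party.

\subsection{Results}

\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item[(i)] \textbf{Distributed correlation testing.} Section~\ref{sec:DHT} contains the counting proof of \cite[Theorem~1]{CGT26}, restated here as Theorem~\ref{thm:linear}. It covers all matrices, all ranks and all pairs of correlations of opposite signs, including the boundary cases. A separate short example (Proposition~\ref{prop:sharp}) shows that for any other pair of distinct correlations, truncation is not optimal once $k$ is large and $n>k$. This confirms a numerical observation of \cite[Section~5]{GCT26}.

\item[(ii)] \textbf{Evaluating unate functions.} Section~\ref{sec:unate} gives a short proof of the general monotonicity criterion \cite[Proposition~3]{CGT26}, and hence of the optimality of truncation for unate functions \cite[Theorem~2]{CGT26}. The lower bound for graph connectivity in \cite{CGT26} is an application of that theorem, and we do not revisit it.
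\end{itemize}

\subsection{Technical overview}

The proof of Theorem~\ref{thm:linear} in \cite{CGT26} has four stages. A simulation reduces the two sketches to one sketch of the noise vector. Joint convexity of $f$-divergences, or alternatively a sampling argument, reduces the contribution of the discarded coordinates to a fixed translation. A linear system is solved to find a kernel for one bit, whose entries are checked to be probabilities. Finally, these kernels are combined across coordinates. A second proof in \cite{CGT26} keeps the first stage and then compares hockey-stick divergences along a chain of $k$ hybrids.

We replace these stages by one observation. List the vectors of $\bbF_2^k$ by Hamming weight. If the correlations have opposite signs, then the first $m$ vectors are both the $m$ most likely noise patterns under one hypothesis and the $m$ least likely under the other. They therefore form the best acceptance region of size $m$ for both kinds of error. With everything else fixed, a linear sketch only permutes the noise patterns on an information set, and a permutation does not change the size of a region.

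This proves the statement about error probabilities outright. To express it as the existence of a kernel we use, as \cite{CGT26} does, Blackwell's classical criterion for two hypotheses. That criterion says nothing about sketches or product distributions. We include its standard proof in Appendix~\ref{app:blackwell}.

Several ingredients come from earlier work. Information sets, and the independence of the noise from one party's input, are used in \cite{GCT26,CGT26}. Comparing $m$ terms of a sequence with its $m$ largest terms is the starting point of majorization theory~\cite{HLP52}. That oppositely ordered distributions are the furthest apart is known for particular measures of distance, such as the Bures distance~\cite{MMPZ07} and relative entropy~\cite{ZF13}. Our contribution is to notice that this comparison, applied to acceptance regions, gives the whole theorem.

For unate functions, a single list need not sort all the relevant distributions. There we work one coordinate at a time, as in \cite{CGT26}, but we modify the acceptance region instead of estimating a divergence. The tool is the down-shift of extremal set theory~\cite{Alo83,Fra83}.

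\subsection{Open problems and future directions}

Our arguments give explicit tests, while the kernels come from Blackwell's criterion. For correlation testing, \cite{CGT26} also constructs a kernel explicitly, and it would be interesting to have an equally concrete one for unate functions. Their question of finding all correlation pairs for which truncation is optimal at a given $k$ and $n$ remains open, since Proposition~\ref{prop:sharp} identifies only the limit of this region.

\section{Preliminaries}\label{sec:prelims}

All alphabets are finite. We write $[n]=\{1,\dots,n\}$, use $\oplus$ for addition over $\bbF_2$, and denote probability and expectation under hypothesis $h\in\{0,1\}$ by $P^h$ and $\bbE^h$. For $I\subseteq[n]$, the entries of $x$ and the columns of $A$ indexed by $I$ are denoted by $x_I$ and $A_I$. Dependent rows of a sketch can be recomputed from the others, so we take all matrices to have full row rank.

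\begin{definition}[Information set]
A set $I\subseteq[n]$ of size $k$ is an \emph{information set} of $A\in\bbF_2^{k\times n}$ if $A_I$ is invertible. Every such matrix of rank $k$ has one.
\end{definition}

\begin{definition}[Blackwell dominance]
For observations $U$ and $V$, we write $U\better V$ if some transition kernel $K$ satisfies $P^h_V(v)=\sum_u P^h_U(u)K(v\mid u)$ for all $v$ and both values of $h$.
\end{definition}

A \emph{test} on $U$ is a function $\varphi$ with values in $[0,1]$, where $\varphi(u)$ is the probability of declaring $h=0$ on seeing $u$. With two hypotheses, dominance is determined by the errors of tests.

\begin{fact}[Blackwell's criterion~\cite{Bla53}]\label{fact:blackwell}
We have $U\better V$ if and only if, for every set $D$ of values of $V$, there is a test $\varphi$ on $U$ with
\[
P^0\{V\in D\}\le \bbE^0[\varphi(U)]
\qquad\text{and}\qquad
P^1\{V\in D\}\ge \bbE^1[\varphi(U)].
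\]
\end{fact}

\section{Distributed correlation testing}\label{sec:DHT}

Alice observes a uniform vector $X\in\bbF_2^n$, and Bob observes $Y=X\oplus Z$. Under hypothesis $h$, the noise $Z$ has law $\Bern(p_h)^{\otimes n}$ and is independent of $X$, so each pair $(X_i,Y_i)$ has correlation $1-2p_h$. The joint law is symmetric in $X$ and $Y$. In particular, $Y$ is also uniform and independent of $Z$. A referee receives the sketches $AX$ and $BY$ and has to guess $h$.

\begin{theorem}[{\cite[Theorem~1]{CGT26}}]\label{thm:linear}
Let $p_0,p_1\in[0,1]$ satisfy $p_0\le 1/2\le p_1$ or $p_1\le 1/2\le p_0$. For any binary matrices $A,B$ with $n$ columns, and $k=\min\{\rank A,\rank B\}$,
\[
(X_{[k]},Y_{[k]})\better (AX,BY).
\]
\end{theorem}

\begin{proof}
By symmetry, assume that $p_0\le 1/2\le p_1$ and $k=\rank A$. List $\bbF_2^k$ in order of non-decreasing Hamming weight, breaking ties arbitrarily, and let $L_m$ consist of the first $m$ vectors. Put $\mu_h=\Bern(p_h)^{\otimes k}$. Along the list, $\mu_0$ is non-increasing and $\mu_1$ is non-decreasing. Hence every $S\subseteq\bbF_2^k$ of size $m$ satisfies
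\begin{equation}\label{eqn:count}
\mu_0(S)\le\mu_0(L_m)
\qquad\text{and}\qquad
\mu_1(S)\ge\mu_1(L_m).
\end{equation}

Suppose that the referee declares $0$ when $(AX,BY)\in D$, and let
\[
m(y)=\bigl|\{a\in\bbF_2^k:(a,By)\in D\}\bigr|.
\]
Take an information set $I$ of $A$, and condition on $Y=y$ and $Z_{I^c}=w$. Then $Z_I$ still has law $\mu_h$, and $AX=A_IZ_I\oplus A_{I^c}w\oplus Ay$ is a bijective function of $Z_I$. So the referee declares $0$ for exactly $m(y)$ values of $Z_I$, whatever $w$ is. Applying \eqref{eqn:count} to this set of values and averaging over $(y,w)$ under each hypothesis gives
\begin{align*}
P^0\{(AX,BY)\in D\}&\le 2^{-n}\sum_y\mu_0(L_{m(y)}),\\
P^1\{(AX,BY)\in D\}&\ge 2^{-n}\sum_y\mu_1(L_{m(y)}).
\end{align*}
The right-hand sides are the probabilities of declaring $0$ in the following test on $(X_{[k]},Y_{[k]})$: draw a fresh uniform $y\in\bbF_2^n$, and declare $0$ if $X_{[k]}\oplus Y_{[k]}\in L_{m(y)}$. The theorem follows by Fact~\ref{fact:blackwell}.
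\end{proof}

The proof gives somewhat more than the statement. The new test does not depend on $p_0$ or $p_1$, so it does at least as well as the old one for all $p_0\le 1/2\le p_1$ simultaneously. Bob's message could be any function of $Y$. Alice's could be any $k$-bit function of $X$ that is a bijection of $X_I$ for each fixed value of $X_{I^c}$.

The sign condition was used only in \eqref{eqn:count}. The next example shows that it cannot be weakened for long sketches.

\begin{proposition}[Opposite signs are necessary]\label{prop:sharp}
Let $p_0\ne p_1$ lie strictly on the same side of $1/2$. For all sufficiently large $k$ and all $n>k$, there is a matrix $A$ of rank $k$ such that $(X_{[k]},Y_{[k]})\not\better(AX,AY)$.
\end{proposition}

\begin{proof}
Let $q_h=\max\{p_h,1-p_h\}$, and name the hypotheses so that $q_0>q_1>1/2$. Every event determined by $(X_{[k]},Y_{[k]})$ is at most $(q_0/q_1)^k$ times as likely under $h=0$ as under $h=1$, and passing through a kernel preserves this bound. Take $Ax=(x_1\oplus x_{k+1},\dots,x_k\oplus x_{k+1})$. The event $AX=AY$ says that $Z_1=\dots=Z_{k+1}$, so the ratio of its two probabilities is
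\[
\frac{q_0^{k+1}+(1-q_0)^{k+1}}{q_1^{k+1}+(1-q_1)^{k+1}}
=(1+o(1))\left(\frac{q_0}{q_1}\right)^{k+1}.
\]
This exceeds $(q_0/q_1)^k$ for large $k$.
\end{proof}

\section{Evaluating unate Boolean functions from sketches}\label{sec:unate}

Now let $Z$ be uniform on $\bbF_2^n$, and let the hypothesis be the value $f(Z)$ of a Boolean function. We take $f$ to be non-constant, since otherwise there is nothing to infer. For an observation $S$, write $\mathsf e_f(S)=\min_g\Pr\{g(S)\ne f(Z)\}$.

\begin{definition}[Unate function]
We call $f:\bbF_2^n\to\{0,1\}$ \emph{unate} if some translate $z\mapsto f(z\oplus d)$ is non-decreasing in every coordinate.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{CGT26}}]\label{thm:unate}
If $f$ is unate and $I$ is an information set of $A$, then $Z_I\better AZ$ for the hypothesis $f(Z)$. Consequently, for every $k\in[n]$,
\[
\min_{A:\,\rank A=k}\mathsf e_f(AZ)=\min_{I:\,|I|=k}\mathsf e_f(Z_I).
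\]
\end{theorem}

We deduce the theorem from the following criterion in the same way as \cite{CGT26}. The simplification lies in the proof of the criterion.

\begin{proposition}[Opposite monotonicity, {\cite[Proposition~3]{CGT26}}]\label{prop:monotone}
Let $U,V$ be random vectors in $\bbF_2^k$. If, for every $v$, the map $u\mapsto P^h_{UV}(u,v)$ is coordinate-wise non-increasing for $h=0$ and coordinate-wise non-decreasing for $h=1$, then $U\better U\oplus V$.
\end{proposition}

Let $e_i$ be the $i$-th unit vector, and split $\bbF_2^k$ into the pairs $\{u,u\oplus e_i\}$. The \emph{down-shift} $C_iD$ of a set $D$ is formed as follows: whenever a pair contains exactly one point of $D$, set the $i$-th coordinate of that point to $0$. Write $D^*=C_k\cdots C_1D$. The proof rests on the fact that all translates of $D$ have the same $D^*$. This is implicit in the known description of $D^*$ by lexicographic standard monomials~\cite{Mes19}, but we verify it directly.

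\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
For $i\ne j$, translation by $e_j$ commutes with $C_i$, because it permutes the pairs in direction $i$ and preserves the $i$-th coordinate. Also $C_j(E\oplus e_j)=C_jE$ for every set $E$, because $C_jE$ depends only on the number of points of $E$ in each pair in direction $j$. Thus $(D\oplus e_j)^*=D^*$ for all $D$ and $j$, and so $(D\oplus v)^*=D^*$ for all $v$.

Now fix $D\subseteq\bbF_2^k$ and write
\[
P^h\{U\oplus V\in D\}=\sum_v\ \sum_{u\in D\oplus v}P^h_{UV}(u,v).
\]
Apply $C_1,\dots,C_k$ in turn to the range of each inner sum. A shift only moves points downwards, so it cannot decrease the sum when $h=0$ or increase it when $h=1$. At the end every range is $D^*$, and the total is $P^h\{U\in D^*\}$. Fact~\ref{fact:blackwell} therefore applies with $\varphi$ the indicator of $D^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unate}]
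Replacing $Z$ by $Z\oplus d$ only adds constants to $Z_I$ and $AZ$, so we may assume that $f$ is non-decreasing. Put $\tilde A=A_I^{-1}A_{I^c}$, $U=Z_I$ and $V=\tilde AZ_{I^c}$, so that $AZ=A_I(U\oplus V)$. Up to a factor depending only on $h$, the probability $P^h_{UV}(u,v)$ equals
\[
\bigl|\{z: z_I=u,\ \tilde Az_{I^c}=v,\ f(z)=h\}\bigr|.
\]
This count is non-increasing in $u$ for $h=0$ and non-decreasing for $h=1$. Proposition~\ref{prop:monotone} gives $Z_I\better AZ$.

Any estimator based on $AZ$ can therefore be simulated from $Z_I$. Fixing the best outcome of the simulation's randomness shows that $\mathsf e_f(Z_I)\le\mathsf e_f(AZ)$. Since truncation to $k$ coordinates is itself a sketch of rank $k$, the two minima agree.
\end{proof}

\begin{thebibliography}{MMPZ07}

\bibitem[Alo83]{Alo83}
N.~Alon. On the density of sets of vectors. \emph{Discrete Mathematics} 46 (1983), 199--202.

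\bibitem[Bla53]{Bla53}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24(2) (1953), 265--272.

\bibitem[CGT26]{CGT26}
R.~D.~H. Cung, A.~Girish and E.~Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979, 2026.

\bibitem[CWY26]{CWY26}
J.~Chen, S.~Watanabe and L.~Yu. On the most discriminative Boolean functions for correlated sources. arXiv:2607.28162, 2026.

\bibitem[Fra83]{Fra83}
P.~Frankl. On the trace of finite sets. \emph{Journal of Combinatorial Theory, Series A} 34 (1983), 41--45.

\bibitem[GCT26]{GCT26}
A.~Girish, R.~D.~H. Cung and E.~Telatar. On the suboptimality of linear codes for binary distributed hypothesis testing. arXiv:2601.10526, 2026.

\bibitem[HK16]{HK16}
E.~Haim and Y.~Kochman. Binary distributed hypothesis testing via K\"orner--Marton coding. In \emph{Proc.\ IEEE Information Theory Workshop}, 2016, 146--150.

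\bibitem[HLP52]{HLP52}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

\bibitem[KM79]{KM79}
J.~K\"orner and K.~Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Transactions on Information Theory} 25(2) (1979), 219--221.

\bibitem[KMSY18]{KMSY18}
S.~Kannan, E.~Mossel, S.~Sanyal and G.~Yaroslavtsev. Linear sketching over $\bbF_2$. In \emph{Proc.\ Computational Complexity Conference}, 2018.

\bibitem[Mes19]{Mes19}
T.~M\'esz\'aros. Standard monomials and extremal point sets. arXiv:1908.03045, 2019.

\bibitem[MMPZ07]{MMPZ07}
D.~Markham, J.~A. Miszczak, Z.~Pucha{\l}a and K.~\.Zyczkowski. Quantum state discrimination: a geometric approach. arXiv:0711.4286, 2007.

\bibitem[ZF13]{ZF13}
L.~Zhang and S.-M. Fei. Quantum fidelity and relative entropy between unitary orbits. arXiv:1305.1472, 2013.

\end{thebibliography}

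\appendix

\section{Appendix: Proof of Blackwell's criterion}\label{app:blackwell}

For the reader's convenience, we recall the classical separation argument behind Fact~\ref{fact:blackwell}. If a kernel $K$ exists, then $\varphi(u)=K(D\mid u)$ is a suitable test.

Conversely, suppose that the tests exist. Put $x_u=(P^0_U(u),P^1_U(u))$ and $y_v=(P^0_V(v),P^1_V(v))$. We claim that
\begin{equation}\label{eqn:convex}
\sum_vF(y_v)\le\sum_uF(x_u)
\end{equation}
whenever $F$ is a maximum of finitely many linear forms on $\bbR^2$. For linear $F$, both sides equal $F(1,1)$. For $F(s,t)=\max\{(1-c)s-ct,\,0\}$ with $c\in[0,1]$, take the test $\varphi$ belonging to $D=\{v:F(y_v)>0\}$. Then
\[
\sum_vF(y_v)=(1-c)P^0_V(D)-cP^1_V(D)
\le\sum_u\varphi(u)\bigl((1-c)P^0_U(u)-cP^1_U(u)\bigr)
\le\sum_uF(x_u).
\]
For general $F$, the map $s\mapsto F(s,1-s)$ is convex and piecewise linear on $[0,1]$. It is therefore an affine function plus a non-negative combination of functions $\max\{s-c,0\}$. By homogeneity, $F$ agrees on the non-negative quadrant with a non-negative combination of the two types just treated. This proves \eqref{eqn:convex}.

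As $K$ ranges over all kernels, the tuples $\bigl(\sum_uK(v\mid u)x_u\bigr)_v$ form a compact convex set. If $(y_v)_v$ were outside it, a separating hyperplane would give linear forms $\ell_v$ with
\[
\sum_v\ell_v(y_v)>\max_K\sum_{u,v}K(v\mid u)\,\ell_v(x_u)=\sum_u\max_v\ell_v(x_u).
\]
This contradicts \eqref{eqn:convex} for $F=\max_v\ell_v$. Hence $(y_v)_v$ lies in the set, which means that $U\better V$. \hfill$\square$

\end{document}
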